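# An Isospectrality Barrier for Repelling-Attracting Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repelling-attracting Hamiltonian Monte Carlo (raHMC) moves between modes by applying negative and then positive friction, and its proposal map is symplectic. We ask which modes such a map can connect in high dimension. For a Gaussian mixture in $\mathbb R^d$ with bounded condition numbers, the probability of a jump between two components is exponentially small in the squared distance between the log-spectra of their covariances, up to a factor $d^{O(L)}$ for $L$ leapfrog steps. The bound is uniform in the friction, the step size and the locations of the modes, and it applies to modes of equal weight, height and volume. When the components are products of identical blocks, it holds for trajectories of any length. For generic blocks we prove a converse: isospectrality is exactly the condition under which some scheme of kicks and drifts jumps with non-vanishing probability. We also treat weak friction and non-Gaussian product components. On a product version of the example that motivated raHMC, the spectral gap is at most $4(0.964)^{d-3}$ for every friction, step size and trajectory length.

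## 1. Introduction

Suppose that we wish to sample from a density $\pi(q)\propto\exp(-U(q))$ on $\mathbb R^d$ whose mass is divided among well-separated modes. Hamiltonian Monte Carlo (HMC) nearly conserves energy along each trajectory, so it seldom leaves the mode in which it starts. The raHMC algorithm of Vishwanath and Tak (2024) supplies energy through negative friction during the first half of a trajectory, and removes it through positive friction during the second half. It is closely related to the tempered trajectories of Neal (2011, Section 5.5.7) and Park (2021).

The evidence on these methods in high dimension is mixed. Vishwanath and Tak report frequent jumps for $d=100$, and Park exhibits a jump between two translates of a Gaussian for $d=10{,}000$. In lattice gauge theory, Eichhorn et al. (2026) find that the acceptance rate of raHMC falls quickly as the system grows.

Vishwanath and Tak prove that the two halves of a trajectory rescale the symplectic form by reciprocal factors, so that the whole trajectory is symplectic. This is more than the Metropolis filter needs, and it raises a question: *does symplecticity restrict which modes raHMC can connect?*

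Linear maps suggest that it does. The symplectic eigenvalues of $\mathcal N(\mu,\Sigma)\otimes\mathcal N(0,I)$ are the eigenvalues of $\Sigma^{1/2}$. An affine symplectic map can therefore carry one Gaussian mode onto another only if their covariances are isospectral. For nonlinear maps this argument fails: a Hamiltonian diffeomorphism can move all but an arbitrarily small part of a set into any other set of the same volume (Katok, 1973). A trajectory between modes is strongly nonlinear, and the repelling stage amplifies perturbations exponentially.

We show that the restriction survives nonetheless. Our contributions are as follows.

- We bound the jump probability for arbitrary Gaussian mixtures in terms of the covariance spectra. Modes with macroscopically different spectra require $\Omega(d/\log d)$ steps per trajectory (Theorem 1).
- For components made of independent identical blocks, we remove the restriction on the length. Under explicit conditions we identify the best exponential rate over all schemes of kicks and drifts (Theorem 2).
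- We show that the orientation of the modes also matters when the target has a rotational symmetry, or when the friction is weak (Propositions 1 and 2).
- For mixtures of non-Gaussian product measures, we show that equimeasurability takes the place of isospectrality (Theorem 3).

**Notations.** We write $z=(q,p)\in\mathbb R^{2d}$ and $\Omega=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Distributions are identified with their densities, and functions of $q$ are also regarded as functions of $z$. The standard normal density on $\mathbb R$ is $\varphi$, and $F^*$ is the symmetric decreasing rearrangement of $F$. Positive constants $c,C$ may change from line to line.

## 2. Background

We first place raHMC in a larger class of samplers, then define the quantity to be bounded, and finally review earlier work.

### 2.1 Repelling-attracting dynamics as kicks and drifts

Define the drift, kick and scaling maps by
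$$\mathsf D_a(q,p)=(q+ap,p),\qquad \mathsf K_b(q,p)=(q,p-b\nabla U(q)),\qquad \mathsf S_s(q,p)=(q,sp),$$
and let $\mathsf F=\mathsf S_{-1}$ and $\nu=\pi\otimes\mathcal N(0,I)$. For a friction $\gamma>0$, a step size $\epsilon>0$ and an even $L\ge2$, set
$$\Phi^\pm=\mathsf S_{e^{\pm\gamma\epsilon/2}}\,\mathsf K_{\epsilon/2}\mathsf D_\epsilon\mathsf K_{\epsilon/2}\,\mathsf S_{e^{\pm\gamma\epsilon/2}},\qquad \Psi=(\Phi^-)^{L/2}(\Phi^+)^{L/2}.$$
An iteration of raHMC draws $p\sim\mathcal N(0,I)$ and applies the Metropolis filter for $\nu$ to the volume-preserving involution
$$\mathsf F\Psi=(\Phi^+)^{-L/2}\,\mathsf F\,(\Phi^+)^{L/2}.\tag{1}$$
*Exact raHMC* instead follows $\dot q=p$, $\dot p=-\nabla U(q)\pm\gamma p$ for two equal periods of time.

We use the identity mass matrix. A mass matrix $\mathsf M$ is covered by the substitution $q\mapsto\mathsf M^{1/2}q$, which replaces each covariance $\Sigma$ below by $\mathsf M^{1/2}\Sigma\mathsf M^{1/2}$.

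**Definition.** A *word of length $L$* is a map $\mathsf K_{b_L}\mathsf D_{a_L}\cdots\mathsf K_{b_1}\mathsf D_{a_1}\mathsf K_{b_0}$ with real coefficients. A *kick–drift sampler of length $L$* draws $p\sim\mathcal N(0,I)$, moves $z$ to $z'$ by a $\nu$-invariant kernel, and returns $q'$. We require that almost surely $z'=Wz$ or $z'=\mathsf FWz$ for some word $W$ of length $L$. The coefficients of $W$ may be random and may depend on $z$.

We have $\mathsf D_a\mathsf S_s=\mathsf S_s\mathsf D_{sa}$ and $\mathsf K_b\mathsf S_s=\mathsf S_s\mathsf K_{b/s}$, so the scalings in $\Psi$ can be moved to the left, where they cancel. A rejection is the word with zero coefficients. Hence raHMC is a kick–drift sampler. So are Neal's tempered trajectories, HMC with any kick–drift splitting integrator, and raHMC with the optional midpoint reflection, which is a kick with a state-dependent coefficient.

### 2.2 Jump probabilities

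Let $\pi=\sum_{j=1}^kw_j\pi_j$ be a mixture with positive weights. Put $\nu_j=\pi_j\otimes\mathcal N(0,I)$ and $\lambda_j=w_j\pi_j/\pi$. For one transition $(z,z')$ in stationarity, define
$$J_{ij}=\mathbb E[\lambda_i(z)\lambda_j(z')].$$
This is the probability that two consecutive samples receive the mixture labels $i$ and $j$. Independent sampling gives $J_{ij}=w_iw_j$.

Let $\eta$ be the law of $(z,z')$ weighted by $\lambda_1(z)\lambda_2(z')$, so that its total mass is $J_{12}$. The spectral gap is
$$\operatorname{Gap}=\inf_f\frac{\mathbb E(f(q)-f(q'))^2}{2\operatorname{Var}_\pi f}.$$

**Lemma 1.** *The marginals of $\eta$ are bounded by $w_1\nu_1$ and $w_2\nu_2$, and for each $i$,*
$$\operatorname{Gap}\le\frac{2\sum_{j\ne i}J_{ij}}{w_i(1-w_i)}.\tag{2}$$
*For raHMC we also have*
$$J_{12}\le\frac12\int\sqrt{\nu_1\nu_2}+\frac12\int\sqrt{\nu_1\cdot(\nu_2\circ\Psi)}.\tag{3}$$

### 2.3 Known obstructions

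Earlier negative results fall broadly into three groups.

The first concerns ordinary HMC. Mangoubi et al. (2018) study its failure to cross energy barriers, and Lee et al. (2021) give polynomial lower bounds for well-conditioned targets.

The second concerns modes of unequal width. Woodard et al. (2009) prove that simulated and parallel tempering mix exponentially slowly when a narrow mode loses its mass on heating. Ge et al. (2018) give a query lower bound for perturbed mixtures with unequal variances. Neal (2011) discusses informally the corresponding difficulty for tempered trajectories. These mechanisms rely on a difference in volume. Our bounds remain exponential when the weights and determinants of the components agree.

The third concerns invariants of Hamiltonian mechanics. Symplectic eigenvalues go back to Williamson (1936), and they constrain linear beam transport (Dragt et al., 1992). The rearrangement constraint for mean-field dynamics is due to Gardner (1963). Robnik et al. (2022) observe that symmetries can make a deterministic sampler non-ergodic.

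We borrow these invariants. To our knowledge, they have not previously been turned into mixing bounds for raHMC or tempered trajectories. To handle the nonlinearity we count sign patterns of polynomials, as Goldberg and Jerrum (1995) did in learning theory.

## 3. Which Modes Can Be Connected

All proofs are given in Section 6.

### 3.1 General Gaussian mixtures

Let $\pi_j=\mathcal N(\mu_j,\Sigma_j)$, and let $\sigma_{j,1}\ge\dots\ge\sigma_{j,d}$ be the eigenvalues of $\Sigma_j^{1/2}$. Let $\kappa$ be the ratio of the largest to the smallest of the $2d$ numbers $\sigma_{1,l},\sigma_{2,l}$. For $\alpha\in[0,1]$, define
$$\Delta_\alpha=\Delta_\alpha(\Sigma_1,\Sigma_2)=\sum_{l=1}^d\log\frac{(1-\alpha)\sigma_{1,l}+\alpha\sigma_{2,l}}{\sigma_{1,l}^{1-\alpha}\,\sigma_{2,l}^{\alpha}}.$$
For $0<\alpha<1$, this vanishes exactly when $\Sigma_1$ and $\Sigma_2$ are isospectral. For bounded $\kappa$, $\Delta_{1/2}$ is comparable to $\sum_l\log^2(\sigma_{1,l}/\sigma_{2,l})$.

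**Theorem 1 (Isospectrality barrier).** *For each $\alpha\in(0,1)$ there is a constant $C$, depending only on $\alpha$, such that every kick–drift sampler of length $L\geq1$ for a mixture of $k$ Gaussians satisfies*
$$J_{12}\le(2d\kappa)^{CkL}\,e^{-\Delta_\alpha}.$$
*If all the $\Sigma_j$ commute, the bound also holds with the $\sigma_{j,l}$ indexed by a common eigenbasis instead of being sorted.*

**Remark.** Suppose that $k$ and $\kappa$ are bounded.

(i) A jump probability of order $d^{-O(1)}$ forces $\sum_l\log^2(\sigma_{1,l}/\sigma_{2,l})=O(L\log d)$. If this sum is of order $d$, jumps are exponentially rare for all $L\le cd/\log d$.

(ii) The bound does not involve $\gamma$, $\epsilon$, the means, or the shapes of the other components. It holds even when the integrator is unstable.

(iii) Volume preservation cannot explain the bound. When $\det\Sigma_1=\det\Sigma_2$, an affine volume-preserving map carries $\nu_1$ exactly onto $\nu_2$.

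### 3.2 Product components and the exact rate

Fix two Gaussians on $\mathbb R^r$, let $d=rm$, and consider
$$\pi=\tfrac12\,\mathcal N(\mu_1,S_1)^{\otimes m}+\tfrac12\,\mathcal N(\mu_2,S_2)^{\otimes m},\qquad\Delta^*=\max_{0\le\alpha\le1}\Delta_\alpha(S_1,S_2).\tag{4}$$
The converse below uses three assumptions.

- **(A1)** $r\ge2$, $\mu_1\ne\mu_2$, and each $S_j$ has simple eigenvalues.
- **(A2)** $S_1$ and $S_2$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^r$.
- **(A3)** For $(i,j)=(1,2)$ and $(2,1)$, some eigenvector $v$ of $S_i$ satisfies $v^\top S_j^{-1}v<v^\top S_i^{-1}v$.

**Theorem 2 (Exact rate).** *Let $\pi$ be given by (4).*

*(a) There is a constant $C=C(S_1,S_2)$ such that exact raHMC, and every kick–drift sampler of any length, satisfy*
$$J_{12}\le(2m)^Ce^{-m\Delta^*}.$$

*(b) Under (A1)–(A3) there is a word $W$, whose length and coefficients do not depend on $m$, with the following property. The Metropolis sampler that proposes $Wz$ or $W^{-1}z$ with equal probabilities satisfies*
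$$J_{12}=e^{-m\Delta^*+o(m)}.$$

*(c) If $S_1,S_2$ are isospectral and (A1)–(A2) hold, then (A3) holds, and $W$ can be chosen so that $\liminf_{m\to\infty}J_{12}\ge1/4$.*

Under the generic conditions (A1)–(A2), there is thus a dichotomy. If the spectra agree, a bounded number of gradient evaluations suffices to jump as often as an independent sampler does. If they differ, jumps are exponentially rare however long the trajectory is. The word in (b) has signed, time-varying coefficients, and we do not claim that raHMC with constant friction attains this rate.

### 3.3 When orientation also matters

Assumption (A2) cannot be dropped. The next bound shows this, and it has no unspecified constants.

**Proposition 1.** *Let $\pi$ be a mixture of two Gaussians. Let $V_1,\dots,V_s$ be mutually orthogonal subspaces of dimensions $n_a\ge2$, all orthogonal to $\mu_1-\mu_2$. Suppose that $\Sigma_jv=\tau_{j,a}^2v$ for $v\in V_a$, with $\tau_{j,a}>0$. Then exact raHMC, and every kick–drift sampler of any length, satisfy*
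$$J_{12}\le\sqrt{w_1w_2}\,\prod_{a=1}^s\left(\frac{2\sqrt{\tau_{1,a}\tau_{2,a}}}{\tau_{1,a}+\tau_{2,a}}\right)^{n_a-1}.$$

For general covariances, one might try to escape Theorem 1 with a very long trajectory, weak friction and a small step. This fails even for isospectral modes.

**Proposition 2 (Weak friction).** *Let $\pi$ be an equally weighted mixture of two Gaussians, with $\kappa_0^{-1}I\preceq\Sigma_j\preceq\kappa_0I$ and $\|\Sigma_1-\Sigma_2\|_F^2\ge\delta d$ for some $\delta>0$. There are $c,C>0$, depending only on $\kappa_0$ and $\delta$, such that raHMC with $\gamma,\epsilon\le c$ satisfies $J_{12}\le CLe^{-cd}$.*

### 3.4 Extension to non-Gaussian components

Let $f_1,f_2$ be positive $C^2$ densities on $\mathbb R$. Assume that $(\log f_j)''$ is bounded and that $\int e^{\beta x^2}f_j(x)\,dx<\infty$ for some $\beta>0$. Put
$$F_j(x,p)=f_j(x)\varphi(p),\qquad\varrho=\int_{\mathbb R^2}\sqrt{F_1^*F_2^*}.$$

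**Theorem 3.** *For $\pi=w_1f_1^{\otimes d}+w_2f_2^{\otimes d}$, raHMC satisfies*
$$J_{12}\le\varrho^{\,d}\exp\big\{CL\big(\log(2d)+(1+\gamma)\epsilon L\big)\big\},$$
*where $C=C(f_1,f_2)$. Moreover, $\varrho<1$ unless $\{f_1>t\}$ and $\{f_2>t\}$ have the same Lebesgue measure for every $t>0$.*

For bounded $\gamma,\epsilon$ and $L=o(\sqrt d)$, jumps are therefore exponentially rare unless $f_2$ is a rearrangement of $f_1$. Equality of their entropies is not enough.

## 4. Illustrations

**Example 1 (Anisotropic mixture).** Vishwanath and Tak (2024, Section 3.1) motivate raHMC with the bivariate parameters
$$\mu_1=-\mu_2=(3,3)^\top,\qquad S_1=\begin{pmatrix}1&0.5\\0.5&1\end{pmatrix},\qquad S_2=\begin{pmatrix}1&-0.5\\-0.5&1\end{pmatrix}.$$
Use these in (4), with $d=2m\ge6$. The two modes are congruent and equally weighted.

Let $V_1$ consist of the vectors with blocks $t_i(1,1)$ and $\sum_it_i=0$, and let $V_2$ consist of those with blocks $t_i(1,-1)$. Their dimensions are $m-1$ and $m$, and on each of them the two variances are $1.5$ and $0.5$. The ratio in Proposition 1 is $0.9634\ldots$, so (2) gives
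$$\operatorname{Gap}\le4\,(0.964)^{d-3}\qquad\text{for all }\gamma,\epsilon,L.$$
At $d=1000$ this is below $10^{-15}$. If $S_2$ is rotated by a small nonzero angle, Theorem 2(c) gives a word that jumps at a constant rate, while Proposition 2 still rules out weakly damped raHMC.

This target differs from the one in their Section 4.3. The matrix $2I-\Sigma_1$ printed there is indefinite for $d\ge3$, so we make no comparison with that experiment.

**Example 2 (Choice of mass matrix).** Let $D$ have half of its eigenvalues equal to $4$ and half equal to $1/4$. Take three equally weighted components with covariances $I$, $D$ and $D^{-1}$, all of determinant one. For any mass matrix,
$$\operatorname{tr}(\mathsf MD)+\operatorname{tr}(\mathsf MD^{-1})=4.25\operatorname{tr}\mathsf M.$$
If $\mathsf M$ has bounded condition number, two of the three sorted log-spectra are therefore at Euclidean distance at least $c\sqrt d$. By the triangle inequality, one of them is at distance at least $c\sqrt d/2$ from both of the others. Theorem 1 and (2) then give an exponentially small gap whenever $L\le cd/\log d$. No well-conditioned mass matrix removes the barrier.

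## 5. Concluding Remarks

Friction frees raHMC from the conservation of energy, but the complete trajectory remains symplectic. On high-dimensional Gaussian mixtures, this forces it to respect the whole covariance spectrum of a mode. Benchmarks whose components are translates of one another cannot detect the effect. Our proofs do not cover matrix-valued friction or random refreshment of the momentum within a trajectory, which makes these natural modifications to try.

Two questions remain open. For covariances without block structure or symmetry, we have no bound when $L\gtrsim d/\log d$ and the friction or the step size is not small. Also, Theorem 2(c) concerns jumps between modes, and it does not give a lower bound on the full spectral gap.

## 6. Proofs

### 6.1 Proof of Lemma 1

The bounds on the marginals follow from $\lambda_j\le1$ and $\lambda_j\nu=w_j\nu_j$.

For (2), put $J=\sum_{j\ne i}J_{ij}$, $v=w_i(1-w_i)$ and $o=\mathbb E[\lambda_i(1-\lambda_i)]$. If $J<v$, the test function $\lambda_i$ has Rayleigh quotient $(J-o)/(v-o)\le J/v$. Otherwise we use $\operatorname{Gap}\le2$.

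For (3), rejected moves contribute at most $\int\min(w_1\nu_1,w_2\nu_2)$ to $J_{12}$. Accepted moves contribute
$$\int\lambda_1\,(\lambda_2\circ\Psi)\min(\nu,\nu\circ\Psi)\le\int\min(w_1\nu_1,w_2\,\nu_2\circ\Psi).$$
Bound each minimum by the geometric mean, and use $\sqrt{w_1w_2}\le1/2$. ∎

### 6.2 Proof of Theorem 1

We bound the mass of $\eta$ near the graph of one affine symplectic map. We then cover all possible moves by a controlled number of such neighborhoods.

Call an affine map *admissible* if its linear part satisfies $M^\top\Omega M=\pm\Omega$. Let $B_j=\Sigma_j^{1/2}\oplus I$, and write
$$z=(\mu_1,0)+B_1x,\qquad z'=(\mu_2,0)+B_2y.$$
In these coordinates, both marginals of $\eta$ are bounded by the standard Gaussian on $\mathbb R^{2d}$. An admissible map becomes $y=Nx+\xi$, with
$$N^\top\Omega_2N=\pm\Omega_1,\qquad\Omega_j=B_j\Omega B_j.$$
The singular values of $\Omega_j$ are the $\sigma_{j,l}$, each taken twice. Let $s_1,\dots,s_{2d}$ be those of $N$. Define
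$$\psi(u)=\log(\alpha+(1-\alpha)e^u)-(1-\alpha)u.$$
This function is convex and $1$-Lipschitz, and $\psi(0)=\psi'(0)=0$. We have $\Delta_\alpha=\sum_l\psi(\log(\sigma_{1,l}/\sigma_{2,l}))\le d\log\kappa$.

**Step 1: Singular values.** We claim that if $\mathcal R\subseteq\{1,\dots,2d\}$ omits $t$ indices, then
$$\frac12\sum_{l\in\mathcal R}\psi(2\log s_l)\ge\Delta_\alpha-2t\log\kappa.\tag{5}$$

The singular value decomposition of $N$ gives $X=EYE$, where $E=\operatorname{diag}(s_l)$ and $X,Y$ have the singular values of $\Omega_1,\Omega_2$. Let $E'=\operatorname{diag}(s'_l)$ be obtained by replacing the omitted $s_l$ with $1$, and put $X'=E'YE'$. Let $a,a',b$ be the decreasing vectors of log singular values of $X,X',Y$. After rescaling $X$ and $Y$ by a common factor, the entries of $a$ and $b$ lie in $[0,\log\kappa]$.

The Gelfand–Naimark theorem (Bhatia, 1997, Section III.4) states that for invertible $P,Q$, the vector $\log s(PQ)-\log s(Q)$ is majorized by $\log s(P)$. Here $s(\cdot)$ lists singular values in decreasing order. By transposition, the same holds with $QP$ in place of $PQ$. Applying this twice, $a'-b$ is a sum of two vectors majorized by $\log s'$. Convexity gives
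$$\sum_l\psi(a'_l-b_l)\le\sum_l\psi(2\log s'_l)=\sum_{l\in\mathcal R}\psi(2\log s_l).$$

Let $a''_l$ be the point of $[0,\log\kappa]$ nearest to $a'_l$. Then $\psi(a''_l-b_l)\le\psi(a'_l-b_l)$. Extend $a$ by $a_l=\log\kappa$ for $l\le0$ and $a_l=0$ for $l>2d$. Since $X-X'$ has rank at most $2t$, Weyl's inequalities give $a_{l+2t}\le a''_l\le a_{l-2t}$. Hence
$$\sum_l|a''_l-a_l|\le\sum_l(a_{l-2t}-a_{l+2t})\le4t\log\kappa.$$
Since $\psi$ is $1$-Lipschitz and $\sum_l\psi(a_l-b_l)=2\Delta_\alpha$, (5) follows.

**Step 2: One tube.** Set
$$\underline\alpha=\min(\alpha,1-\alpha),\qquad R=4d\kappa,\qquad\Lambda=2R\kappa^{2/\underline\alpha},\qquad\zeta=\frac1{4dR\Lambda}.$$
The *tube* $\mathcal T$ of an admissible map consists of the points $(x,y)$ with $|x|,|y|\le R$ that lie within distance $\zeta$ of its graph. We claim that
$$\eta(\mathcal T)\le e^{1-\Delta_\alpha}.\tag{6}$$

Apply orthogonal transformations to $x$ and $y$ so that $N$ is diagonal. On $\mathcal T$ we then have $|y_l-s_lx_l-\xi_l|\le(1+s_l)\zeta$. Let $\mathcal R=\{l:\Lambda^{-1}\le s_l\le\Lambda\}$, and let $t$ be the number of omitted indices.

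If $s_l>\Lambda$, then $|x_l+\xi_l/s_l|\le2R/\Lambda$ on $\mathcal T$. If $s_l<\Lambda^{-1}$, then $|y_l-\xi_l|\le2R/\Lambda$. In either case, one coordinate is confined to a fixed interval $I_l$ of Gaussian measure at most $2R/\Lambda$.

For $l\in\mathcal R$, put $\hat y_l=s_lx_l+\xi_l$ and $\hat x_l=(y_l-\xi_l)/s_l$, and define
$$f_l(x_l)=\left(\frac{s_l\varphi(\hat y_l)}{\varphi(x_l)}\right)^{1-\alpha},\qquad g_l(y_l)=\left(\frac{\varphi(\hat x_l)}{s_l\varphi(y_l)}\right)^{\alpha}.$$
Both functions have the Gaussian mean
$$\int\varphi(u)^\alpha\big(s_l\varphi(s_lu+\xi_l)\big)^{1-\alpha}du\le\frac{s_l^{1-\alpha}}{\sqrt{\alpha+(1-\alpha)s_l^2}}=e^{-\psi(2\log s_l)/2},\tag{7}$$
and the inequality is strict if $\xi_l\ne0$. On $\mathcal T$, both $|x_l-\hat x_l|$ and $|y_l-\hat y_l|$ are at most $2\Lambda\zeta=1/(2dR)$. Therefore
$$\big|\log(f_l^\alpha g_l^{1-\alpha})\big|=\frac{\alpha(1-\alpha)}2\big|x_l^2-\hat x_l^2+y_l^2-\hat y_l^2\big|\le\frac3{8d}.$$

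Now let
$$f(x)=\prod_{l\in\mathcal R}f_l(x_l)\prod_{s_l>\Lambda}1_{I_l}(x_l),\qquad g(y)=\prod_{l\in\mathcal R}g_l(y_l)\prod_{s_l<1/\Lambda}1_{I_l}(y_l).$$
Then $f^\alpha g^{1-\alpha}\ge e^{-1}$ on $\mathcal T$. Hölder's inequality, the bounds on the marginals, (7) and (5) give
$$\eta(\mathcal T)\le e\Big(\int f\,d\eta\Big)^\alpha\Big(\int g\,d\eta\Big)^{1-\alpha}\le e^{1-\Delta_\alpha}\kappa^{2t}(2R/\Lambda)^{\underline\alpha t}=e^{1-\Delta_\alpha}.$$

**Step 3: A polynomial family of maps.**

**Lemma 2.** *Let $(g_\theta)_{\theta\in\mathbb R^n}$ be affine maps whose coefficients are polynomials in $\theta$ of degree at most $n$. Suppose that $\eta$-almost every $(z,z')$ satisfies $z'=g_\theta(z)$ for some admissible $g_\theta$. Then $J_{12}\le(2d\kappa)^{Cn}e^{-\Delta_\alpha}$, where $C=C(\alpha)$.*

*Proof.* Put $v=(x,y,1)$. If $|v|>R$, then $|x|^2$ or $|y|^2$ exceeds $4d\log(2\kappa)$. A standard Gaussian vector in $\mathbb R^{2d}$ satisfies $\mathbb Ee^{|x|^2/4}=2^d$. Hence
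$$\eta(|v|>R)\le2\kappa^{-d}\le2e^{-\Delta_\alpha}.$$

Let $\Pi_\theta=Z(Z^\top Z)^{-1}Z^\top$ be the orthogonal projector onto the range of
$$Z=\begin{pmatrix}I&0\\N_\theta&\xi_\theta\\0&1\end{pmatrix}.$$
Its entries lie in $[-1,1]$. They have the form $P_{ab}(\theta)/Q(\theta)$, where $Q=\det Z^\top Z>0$, and $P_{ab}$ and $Q$ have degree at most $2n(2d+1)$.

Put $\delta=\zeta/(4R^2)$. Consider the polynomials $P_{ab}-uQ$, where $u$ ranges over the multiples of $\delta/(4d+1)$ in $[-1,1]$. Their number $n'$ is at most $3(4d+1)^3/\delta$. If they have the same signs at $\theta$ and $\theta_0$, then $\|\Pi_\theta-\Pi_{\theta_0}\|\le\delta$.

We use Warren's theorem (Warren, 1968) in the form given by Goldberg and Jerrum (1995). It states that $n'\ge n$ real polynomials of degree at most $D$ in $n$ variables realize at most $(8eDn'/n)^n$ sign patterns in $\{-,0,+\}^{n'}$. For $n'<n$ there are at most $3^n$ patterns. In both cases our polynomials realize at most $(2d\kappa)^{Cn}$ patterns. From each pattern realized by an admissible map, choose one admissible representative $\theta_0$.

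Suppose that $|v|\le R$, that $(x,y)$ lies on the graph of an admissible $g_\theta$, and that $\theta_0$ represents the pattern of $\theta$. Since $\Pi_\theta v=v$, the vector $v_0=\Pi_{\theta_0}v$ is within $\delta R$ of $v$. Its last coordinate $t_0$ satisfies $|t_0-1|\le\delta R\le1/2$, so
$$|v_0/t_0-v|\le2(\delta R+\delta R^2)\le\zeta.$$
The first $4d$ coordinates of $v_0/t_0$ form a point on the graph of $g_{\theta_0}$. Thus $(x,y)$ lies in the tube of $g_{\theta_0}$. Summing (6) over the representatives proves the lemma. ∎

**Step 4: Freezing the mixture weights.** We have
$$\nabla U(q)=\sum_j\lambda_j(q)\Sigma_j^{-1}(q-\mu_j).$$
At the point where it is applied, a kick $\mathsf K_b$ therefore agrees with the affine map
$$(q,p)\mapsto\Big(q,\;p-\sum_j\beta_j\Sigma_j^{-1}(q-\mu_j)\Big),$$
where $\beta_j$ is the value of $b\lambda_j$ at that point. This map is symplectic for every $\beta\in\mathbb R^k$.

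Take as parameters the $L$ drift coefficients, the $k(L+1)$ coefficients $\beta_j$, and the factor $s$ of a final scaling $\mathsf S_s$. The composed map is affine in each of these $n=(k+1)(L+1)$ parameters separately, and it is admissible when $s=\pm1$. Lemma 2 gives the first assertion of the theorem.

If the covariances commute, every admissible $N$ in this family is a direct sum of $2\times2$ blocks with $|\det|=\sigma_{1,l}/\sigma_{2,l}$. A block whose two singular values are both retained contributes at least $\psi(\log(\sigma_{1,l}/\sigma_{2,l}))$ to the left side of (5), by convexity. There are at most $t$ other blocks, and each accounts for at most $\log\kappa$ of $\Delta_\alpha$. So (5) holds for the unsorted pairing, and the remaining steps are unchanged. ∎

### 6.3 Proof of Theorem 2

Fix $\alpha\in(0,1)$ with $\Delta_\alpha(S_1,S_2)=\Delta^*$. This is possible because $\Delta_\alpha\ge0$ and $\Delta_0=\Delta_1=0$.

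For (a), freeze the values of $\lambda_j$ along the trajectory. All $m$ blocks then undergo the same admissible affine map of $\mathbb R^{2r}$. This also holds for exact raHMC: the frozen equation is affine, and its two halves multiply $\Omega$ by reciprocal factors. Apply Lemma 2 to the family of all affine maps acting identically on the blocks, which has $4r^2+2r$ parameters. Since $\Delta_\alpha$ is multiplied by $m$ when each eigenvalue is repeated $m$ times, (a) follows.

For (b) and (c), write $A_j=S_j^{-1}$, $u_j=-\log\mathcal N(\cdot\,;\mu_j,S_j)$ and $\rho_j=\mathcal N(\mu_j,S_j)\otimes\mathcal N(0,I_r)$. Let $G$ be the group of affine symplectic maps of $\mathbb R^{2r}$, which is connected. Let $\mathsf K^j_b\in G$ be the kick for $u_j$. We first identify the best element of $G$, and then realize it by a word.

**Step 1: The map to be realized.** Write $S_j=O_jD_j^2O_j^\top$, with $O_j$ orthogonal and $D_j$ positive, diagonal and decreasing. The map
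$$T_j(q,p)=\big(D_j^{-1/2}O_j^\top(q-\mu_j),\,D_j^{1/2}O_j^\top p\big)$$
belongs to $G$ and carries $\rho_j$ to $\mathcal N(0,D_j\oplus D_j)$. Put $g^*=T_2^{-1}T_1$ and $\ell=\log((\rho_2\circ g^*)/\rho_1)$. A Gaussian integral gives
$$\int\rho_1^{\,t}(\rho_2\circ g^*)^{1-t}=e^{-\Delta_t(S_1,S_2)},\qquad0\le t\le1.$$
Hence
$$\tau=e^{\Delta^*+(1-\alpha)\ell}\rho_1=e^{\Delta^*-\alpha\ell}\,(\rho_2\circ g^*)\tag{8}$$
is a nondegenerate Gaussian density. Differentiating at the maximizer $t=\alpha$ gives $\mathbb E_\tau\ell=0$. Consequently,
$$\mathrm{KL}(\tau\|\rho_1)=\mathrm{KL}(g^*_\#\tau\|\rho_2)=\Delta^*.$$

For $g\in G$, define
$$h(g)=\mathbb E_\tau[(u_2-u_1)(gz)]=\mathrm{KL}(g_\#\tau\|\rho_2)-\mathrm{KL}(g_\#\tau\|\rho_1).$$
By Jensen's inequality, every Gaussian $\tau'$ satisfies
$$\alpha\,\mathrm{KL}(\tau'\|\rho_1)+(1-\alpha)\,\mathrm{KL}(\tau'\|\rho_2)\ge-\log\int\rho_1^\alpha\rho_2^{1-\alpha}>\Delta^*.$$
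The strict inequality follows from (5) and (7) for the identity map, whose offset $\xi$ is nonzero because $\mu_1\ne\mu_2$. Taking $\tau'=\tau$ and $\tau'=g^*_\#\tau$ yields
$$h(\mathrm{id})>0>h(g^*).\tag{9}$$

**Step 2: A Lie algebra computation.** Identify the Lie algebra of $G$ with the polynomials of degree at most two, modulo constants, under the Poisson bracket. We show that $|p|^2$, $u_1$ and $u_2$ generate it.

Choose orthonormal coordinates $x$, centered at $\mu_1$, in which $u_1=\frac12\sum a_lx_l^2$ up to a constant. Bracketing with $\{u_1,|p|^2/2\}=\sum a_lx_lp_l$ has the eigenvectors $x_l^2$ and $p_l^2$. Their eigenvalues $\pm2a_l$ are distinct by (A1). Thus $|p|^2$ and $u_1$ alone generate every $x_l^2$, $p_l^2$ and $x_lp_l$.

The monomials in $x$ are joint eigenvectors of the brackets with the $x_lp_l$, with distinct joint eigenvalues. The generated algebra therefore contains each monomial that occurs in $u_2$. By (A2), the graph with edges $\{l,l'\}$ for $(A_2)_{ll'}\ne0$ is connected. Since $\{x_lx_{l'},\{p_{l'}^2,x_{l'}x_{l''}\}\}$ is a nonzero multiple of $x_lx_{l''}$ for distinct indices, we obtain every $x_lx_{l'}$. Brackets with the $p_l^2$ give all remaining quadratic monomials. Finally, $u_2$ has a nonzero linear term because $\mu_2\ne\mu_1$, and its brackets with quadratics give all linear functions.

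**Step 3: Controllability.** Call the following moves on $G$ *legal*:

- $g\mapsto\mathsf D_ag$, for any $g$;
- $g\mapsto\mathsf K^1_bg$, when $h(g)>0$;
- $g\mapsto\mathsf K^2_bg$, when $h(g)<0$.

Kicks do not change $h$, so legal moves can be undone, and they generate an equivalence relation. We show that $\mathrm{id}$ and $g^*$ are equivalent. A sequence of moves that is legal from $g$ is also legal from all nearby points. Hence any class with an interior point is open.

First suppose that $h(\mathsf D_{a_1}g)>0>h(\mathsf D_{a_2}g)$ for some $a_1,a_2$. These inequalities persist on a connected neighborhood $V$ of $g$. On $V$, left multiplication by each of the one-parameter groups
$$\mathsf D_t,\qquad\mathsf D_{-a_1}\mathsf K^1_t\mathsf D_{a_1},\qquad\mathsf D_{-a_2}\mathsf K^2_t\mathsf D_{a_2}$$
preserves classes. The Lie algebra that they generate is invariant under conjugation by drifts. It therefore contains $u_1$ and $u_2$, and it is the whole algebra by Step 2.

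The Chow–Rashevskii theorem states that the flows of bracket-generating vector fields join any two points of a connected manifold (Agrachev and Sachkov, 2004, Chapter 5). So $V$ lies in one class, and the class of $g$ is open.

Next suppose only that $h(g)>0$. By Step 2, the group generated by the maps $\mathsf D_a$ and $\mathsf K^1_b$ contains the squeezes $(x_l,p_l)\mapsto(tx_l,p_l/t)$ for $t>0$. Squeeze along the eigenvector given by (A3). Then $h$ becomes a quadratic polynomial in $t$ with negative leading coefficient. Hence some product $e_n\cdots e_1$ of drifts and kicks $\mathsf K^1_b$ satisfies $h(e_n\cdots e_1g)<0$.

Each $h(e_i\cdots e_1g)$ is a polynomial in the coefficients of the product, and it is nonzero when they all vanish. After a small perturbation, none of these values is zero. The first negative value is produced by a drift, and all earlier moves are legal. Thus $g$ is equivalent to a point of the kind treated above, and its class is open. The case $h(g)<0$ is symmetric.

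It follows that every point outside the real algebraic set
$$\mathcal B=\{g:h(\mathsf D_ag)=0\text{ for all }a\}$$
has an open class. Parametrize $g$ by its linear part and by the mean $(\bar q,\bar p)$ of $g_\#\tau$, and fix the linear part. The constant term of the polynomial $a\mapsto h(\mathsf D_ag)$ depends only on $\bar q$, and its $a^2$ coefficient depends only on $\bar p$. Both are nonconstant polynomials, because $A_1\ne A_2$.

So $\mathcal B$ has codimension at least two, and $G\setminus\mathcal B$ is connected. It therefore lies in a single class. By (9), it contains both $\mathrm{id}$ and $g^*$.

**Step 4: The sampler.** Fix a legal sequence from $\mathrm{id}$ to $g^*$. Let $W$ be the word with the same coefficients and the true kicks $\mathsf K_b$. Let $\mathcal E_m$ be the set of $z=(z_1,\dots,z_m)$ whose empirical first and second moments are within $m^{-1/3}$ of those of $\tau$. Then $\tau^{\otimes m}(\mathcal E_m)\to1$.

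Uniformly on $\mathcal E_m$ we have $|z|=O(\sqrt m)$. For fixed $g$, at the point $(gz_i)_{i\le m}$,
$$\log(\lambda_1/\lambda_2)=\sum_i(u_2-u_1)(gz_i)=mh(g)+O(m^{2/3}).$$
The same estimate holds within distance one of that point. There, a true kick differs from the corresponding legal kick by $O(e^{-cm})$. Induction over the finitely many moves gives $Wz=(g^*z_i)_i+O(e^{-cm})$. By (9), $\lambda_1(z)$ and $\lambda_2(Wz)$ tend to $1$ uniformly on $\mathcal E_m$.

Using $\nu\ge\nu_j/2$ and (8), we obtain
$$J_{12}\ge\frac12\int_{\mathcal E_m}\lambda_1\,(\lambda_2\circ W)\min(\nu,\nu\circ W)\ge\frac{1-o(1)}4\,e^{-m\Delta^*}\int_{\mathcal E_m}e^{-|\sum_i\ell(z_i)|}\,d\tau^{\otimes m}.$$
The function $\ell$ is quadratic and has $\tau$-mean zero, so $\sum_i\ell(z_i)=O(m^{2/3})$ on $\mathcal E_m$. Together with (a), this proves (b).

In the isospectral case, $\Delta^*=0$ and $\ell\equiv0$, so the last display gives $J_{12}\ge1/4-o(1)$. It remains to check (A3). If it failed for $(i,j)$, the diagonal of $A_j-A_i$ in the eigenbasis of $A_i$ would be nonnegative. Equality of traces would make this diagonal zero. Equality of Frobenius norms would then give $A_j=A_i$, contradicting (A2). ∎

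### 6.4 Proof of Proposition 1

Let $x_a$ and $p_a$ be the projections of $q-\mu_1$ and $p$ onto $V_a$. The projection of $\nabla U$ onto $V_a$ is $(\sum_j\lambda_j\tau_{j,a}^{-2})x_a$, which is parallel to $x_a$. Hence kicks, drifts and $\mathsf F$ all preserve $\omega_a=|x_a\wedge p_a|$. The two halves of an exact trajectory multiply $\omega_a$ by reciprocal factors. In all cases, $\omega(z')=\omega(z)$.

Under $\nu_j$, the $\omega_a$ are independent. Each is distributed as $\tau_{j,a}\chi_{n_a}\chi_{n_a-1}$, with independent chi variables. The duplication formula gives
$$\mathbb E(\chi_n\chi_{n-1})^t=\Gamma(n-1+t)/\Gamma(n-1),\qquad t\ge0.$$
So $\omega_a$ has the gamma distribution with shape $n_a-1$ and scale $\tau_{j,a}$.

Let $G_j$ be the density of $\omega$ under $\nu_j$. By Lemma 1, the image of $\eta$ under $\omega$ is bounded by both $w_1G_1$ and $w_2G_2$. Its mass is therefore at most $\sqrt{w_1w_2}\int\sqrt{G_1G_2}$, which is the stated product. ∎

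### 6.5 Proof of Proposition 2

We use the Hardy–Littlewood inequality (Lieb and Loss, 2001, Theorem 3.4). For densities $F_1,F_2$ and a volume-preserving bijection $\phi$, it gives
$$\int\sqrt{F_1\cdot(F_2\circ\phi)}\le\int\sqrt{F_1^*F_2^*}.\tag{10}$$

We may assume that $d$ is large. Put $D=\log\det\Sigma_1-\log\det\Sigma_2$. Since $t-1-\log t\ge c(t-1)^2$ on $[\kappa_0^{-2},\kappa_0^2]$, there is $\beta=\beta(\kappa_0,\delta)>0$ such that
$$\operatorname{tr}(\Sigma_2^{-1}\Sigma_1)-d-D\ge9\beta d,\qquad\operatorname{tr}(\Sigma_1^{-1}\Sigma_2)-d+D\ge9\beta d.$$

The rearrangement of $\nu_j$ is the isotropic Gaussian with the same determinant. So (3) and (10) give $J_{12}\le\cosh(D/4d)^{-d}$, which settles the case $|D|>\beta d$. From now on assume $|D|\le\beta d$. We show that the repelling stage rarely leaves the region dominated by its initial component.

Take $\mu_1=0$, and consider the linear repelling step for $\pi_1$ alone. In an eigendirection with standard deviation $\sigma$, put $x=q/\sigma$, $\theta=\epsilon/\sigma$ and $s=e^{\gamma\epsilon/2}$. The step acts on $(x,p)$ by
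$$\begin{pmatrix}1-\theta^2/2&s\theta\\-s\theta(1-\theta^2/4)&s^2(1-\theta^2/2)\end{pmatrix}.$$
Any $2\times2$ matrix $A$ multiplies the quadratic form $v\mapsto\det(Av,v)$ by $\det A$. Here $\det A=s^2$, and the form is proportional to
$$(1-\theta^2/4)x^2-\frac{s-s^{-1}}{\theta}(1-\theta^2/2)\,xp+p^2=(1+O(\gamma+\epsilon))(x^2+p^2).$$
Hence, uniformly in $t$, the singular values of the $t$-th power of the linear step are $s^t(1+O(\gamma+\epsilon))$.

Start from $\nu_1$, and let $\bar q_t$ be the position after $t$ linear steps. It is a centered Gaussian whose covariance lies between $(1\pm O(\gamma+\epsilon))s^{2t}\Sigma_1$. Put $Q_j(q)=(q-\mu_j)^\top\Sigma_j^{-1}(q-\mu_j)$, and note that $\operatorname{tr}(\Sigma_2^{-1}\Sigma_1)\ge(1+8\beta)d$. For small $\gamma$ and $\epsilon$, Gaussian concentration gives
$$Q_1(\bar q_t)\le(1+\beta)s^{2t}d,\qquad Q_2(\bar q_t)\ge(1+7\beta)s^{2t}d$$
for all $t\le L/2$, on a set $E_1$ with $\nu_1(E_1^c)\le CLe^{-cd}$. The second estimate is uniform in $\mu_2$, because translating a centered ellipsoid cannot increase its centered Gaussian measure (Anderson, 1955).

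On $E_1$, every $q$ with $|q-\bar q_t|\le s^t$ satisfies $Q_1(q)\le(1+2\beta)s^{2t}d$ and $Q_2(q)\ge(1+6\beta)s^{2t}d$. Since $s\ge1$ and $|D|\le\beta d$, at such a point
$$\frac{\lambda_2}{\lambda_1}=e^{(Q_1-Q_2+D)/2}\le e^{-cQ_2},\qquad|\nabla U(q)-\Sigma_1^{-1}q|\le C\lambda_2\sqrt{Q_2}\le Ce^{-cd}.$$
We may assume that $CLe^{-cd}\le1$, since otherwise the proposition is trivial. Propagating these force errors through the linear steps shows, by induction, that the true trajectory stays within $Cts^te^{-cd}\le s^t$ of the linear one. Hence $\lambda_1>1/2$ at $(\Phi^+)^{L/2}z$ for every $z\in E_1$.

Symmetrically, $\lambda_2>1/2$ at $(\Phi^+)^{L/2}z'$ for all $z'$ in a set $E_2$ with $\nu_2(E_2^c)\le CLe^{-cd}$. The points $(\Phi^+)^{L/2}z$ and $(\Phi^+)^{L/2}z'$ have the same position, by (1) after an acceptance and trivially after a rejection. Thus $\eta(E_1\times E_2)=0$, and $J_{12}\le\nu_1(E_1^c)+\nu_2(E_2^c)$. ∎

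### 6.6 Proof of Theorem 3

Let $u_j=-\log f_j$. For $\theta\in[0,1]^{L+1}$, let $\phi_\theta$ be the planar raHMC map that uses $\theta_tu_1'+(1-\theta_t)u_2'$ as the gradient at the $t$-th position. It is an area-preserving bijection. Writing $z_i=(q_i,p_i)$, we have $\Psi(z)=(\phi_{\theta(z)}z_i)_{i\le d}$, where $\theta(z)$ lists the values of $\lambda_1$ along the trajectory.

Each scaling, drift and frozen kick has Lipschitz constant at most $e^{C(1+\gamma)\epsilon}$, and it increases $1+|z_i|$ by at most this factor. Changing $\theta_t$ by $\delta$ changes a kick by at most $C\epsilon\delta(1+|z_i|)$. Hence, with $A=e^{C(1+\gamma)\epsilon L}$,
$$|\phi_\theta z_i|\le A(1+|z_i|),\qquad|\phi_\theta z_i-\phi_{\theta'}z_i|\le A\|\theta-\theta'\|_\infty(1+|z_i|).$$

By the moment assumption and Chernoff's bound, there is $C_0$ with $\nu_1(|z|^2>C_0d)\le\varrho^{2d}$. By Cauchy–Schwarz, this region contributes at most $\varrho^d$ to the second integral in (3). On its complement, the bound $|\nabla\log F_2(v)|\le C(1+|v|)$ gives
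$$\sum_i\big|\log F_2(\phi_\theta z_i)-\log F_2(\phi_{\theta'}z_i)\big|\le CA^2d\,\|\theta-\theta'\|_\infty.$$

Take a grid $\mathcal G\subset[0,1]^{L+1}$ of mesh $1/(CA^2d)$. Then (10) yields
$$\int_{|z|^2\le C_0d}\sqrt{\nu_1\cdot(\nu_2\circ\Psi)}\le e\sum_{\theta\in\mathcal G}\Big(\int\sqrt{F_1\cdot(F_2\circ\phi_\theta)}\Big)^d\le e\,|\mathcal G|\,\varrho^d.$$
The first integral in (3) is also at most $\varrho^d$. Since $|\mathcal G|\le(CA^2d)^{L+1}$, the stated bound follows.

Finally, Cauchy–Schwarz gives $\varrho\le1$, with equality only if $F_1^*=F_2^*$. In that case $\int F_1^n=\int F_2^n$, and so $\int f_1^n=\int f_2^n$, for all integers $n\ge1$. Each $f_j$ is bounded, because $u_j''\le C$ implies
$$1\ge f_j(x)\int e^{-u_j'(x)t-Ct^2/2}\,dt\ge cf_j(x).$$
For $X_j\sim f_j$, the bounded variables $f_j(X_j)$ thus have the same moments, and hence the same law. The measure of $\{f_j>t\}$ equals $\mathbb E[1_{\{f_j(X_j)>t\}}/f_j(X_j)]$, so it does not depend on $j$. ∎
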